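\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\RR}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Sx}{\mathcal S}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\boldsymbol 1}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Constant Pseudo-Regret\\[1mm] for the Subgradient Algorithm}\\[4mm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}

\noindent We give a short proof of the theorem of Anderson and Leith that the lazy Subgradient algorithm on the simplex has bounded, dimension-free pseudo-regret against i.i.d.\ costs. The proof treats one coordinate at a time, and uses neither a concentration inequality nor the adversarial regret bound. It gives a smaller bound for every step size and requires only that the costs have finite variance.

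\section{Introduction}

In this paper we give an elementary proof that the Subgradient algorithm has $O(1)$ pseudo-regret on the simplex when the costs are i.i.d. This is the main theorem of Anderson and Leith \cite{AL}. Together with the classical $O(\sqrt N)$ bound for $N$ adversarial turns (see \cite{SS}), it shows that one algorithm performs well in both settings without being told which it faces.

The problem is online linear optimisation with full information. A player who has seen the cost vectors $a_1,\ldots,a_{n-1}\in\RR^d$ picks a point $x_n$ of the simplex and then pays $a_n\cdot x_n$. The cost vectors have mean $a$, and the player is compared with a point $x^*$ that minimises $a\cdot x$. The difficulty is measured by the gap $\Delta$ between the two smallest distinct values among the coordinates of $a$.

Suppose $\|a_n\|\le L$ and $\|a_n-a\|\le R$ in the Euclidean norm. Theorem 2 of \cite{AL} says that lazy, anytime Subgradient with any parameter $\eta>0$ satisfies
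\begin{equation}\label{AL}
\Ex\left[\sum_{n=1}^\infty a\cdot(x_n-x^*)\right]\le \sqrt2L+\frac{(1+2\eta^2L^2)L}{6}+\frac{3/\eta^2+6L^2+72R^2e^{-1/(2\eta^2R^2)}}{\Delta},
\end{equation}
and hence that the left side is at most $2L+(18L^2+72R^2)/\Delta$ when $\eta=1/(2L)$. We prove this with the second term and the exponential term both deleted.

\subsection{Related Work}

The proof in \cite{AL} divides the turns into two phases, as does the analysis of Hedge by Mourtada and Ga\"iffas \cite{MG}. The first phase is paid for with the adversarial regret bound. For the second, the vertices are sorted by their gaps and a projection lemma shows which of them can receive weight. Pinelis's inequality for Banach-valued martingales \cite{Pinelis} gives a tail bound for each distinct gap, and these bounds are then integrated and summed over gaps and turns. The same authors later extended the result to polytopes \cite{AL2}. That proof has the same ingredients, with estimates on normal cones in place of the projection lemma. These are the only earlier proofs of a dimension-free bound for this algorithm that we know.

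A second line of work uses \emph{self-bounding}: one bounds the regret by a fraction of itself plus a remainder, and rearranges. See \cite{GSE,WL,ZS}, and in particular the analysis of Hedge by Amir et al.\ \cite{Amir}. We borrow this device. Those papers apply it to a refined adversarial bound, whereas we apply it to the optimality condition for a single projection.

That lazy methods reach the optimal face in finite time is also known in stochastic optimisation \cite{DR,Zhou}. For algorithms designed to handle heavy-tailed costs on the simplex see \cite{MEH,SI}.

Our one probabilistic lemma is classical. It combines Kac's formula for the expected maximum of a random walk \cite{Kac} (see also \cite{Spitzer}) with Kingman's bound on that maximum \cite{Kingman}. The cyclic-shift proof of the former is usually attributed to Dyson. Each takes a few lines, and we prove both.

\subsection{Results and Contribution}

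Theorem \ref{main} bounds the pseudo-regret by $\|a\|+(3/\eta^2+6\sigma^2)/\Delta$, where $\sigma^2=\Ex\|a_1-a\|^2$. This implies \eqref{AL} term by term. The costs may be unbounded and there may be several optimal vertices.

The new step is Lemma \ref{turn}, a deterministic inequality that holds on every turn and separates the coordinates. After summing over turns, each coordinate is charged only its own variance, and these variances add up to $\sigma^2$. Thus the dimension disappears without any vector concentration. There are no phases and no sorting of gaps, and no adversarial bound is used. The whole proof is in Section \ref{proof}.

The costs in \cite{AL} are i.i.d.\ by a standing assumption, although the statement of Theorem 2 there repeats only the word ``independent''. Section \ref{counter} shows that our variance bound does need identical distributions. For completeness, Appendix A gives a short fourth-moment argument that proves \eqref{AL} for bounded independent costs with a common mean. Neither is needed for Theorem \ref{main}.

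\section{Terminology and Notation}

\noindent The coordinates of $x\in\RR^d$ are $x(1),\ldots,x(d)$ and its Euclidean norm is $\|x\|$. The standard basis is $e_1,\ldots,e_d$, its sum is $\one$, and its convex hull is the simplex $\Sx$. The point of $\Sx$ nearest to $y$ is $P_\Sx(y)$. For real $u$ put $u^+=\max\{u,0\}$.

Label the coordinates so that $a(1)$ is a smallest coordinate of the mean cost $a$. We may then take $x^*=e_1$. Define
\[
\Delta_j=a(j)-a(1),\qquad B=\{j:\Delta_j>0\},\qquad \Delta=\min_{j\in B}\Delta_j .
\]
The \emph{pseudo-regret} is $\Ex\big[\sum_{n\ge1}a\cdot(x_n-e_1)\big]$. Its terms are nonnegative, so it bounds the pseudo-regret at every finite horizon, and the sum and expectation may be exchanged. It vanishes if $B$ is empty, so we assume $B$ is nonempty.

\section{Pseudo-Regret}\label{proof}

\noindent We study the same algorithm as \cite{AL}.

\begin{algorithm}[!h]
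\caption{Lazy Anytime Subgradient on the Simplex}
\DontPrintSemicolon
\KwData{A parameter $\eta>0$.}
play $x_1=P_\Sx(0)=\one/d$\;
\For{$n=1,2,\ldots$}{
observe $a_n$\;
play $x_{n+1}=P_\Sx\big(-\eta(a_1+\cdots+a_n)/\sqrt n\big)$\;
}
\end{algorithm}

\begin{theorem}\label{main}
Let $a_1,a_2,\ldots$ be i.i.d.\ with mean $a$ and $\sigma^2=\Ex\|a_1-a\|^2<\infty$. For every $\eta>0$, Algorithm 1 satisfies
\[
\Ex\left[\sum_{n=1}^\infty a\cdot(x_n-e_1)\right]\le\|a\|+\frac{3/\eta^2+6\sigma^2}{\Delta}.
\]
In particular, if all $\|a_n\|\le L$ then the pseudo-regret is at most $L+(3/\eta^2+6L^2)/\Delta$, and so \eqref{AL} holds. For $\eta=1/(2L)$ this bound is $L+18L^2/\Delta$.
\end{theorem}

The algorithm has two sources of error, the regularisation and the sampling noise:
\[
\lambda_n=\frac1{\eta\sqrt n},\qquad \ep_n=\frac1n\sum_{i=1}^n(a_i-a).
\]
Indeed $x_{n+1}$ is the projection of $-(a+\ep_n)/\lambda_n$, so it minimises
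\begin{equation}\label{objective}
(a+\ep_n)\cdot x+\frac{\lambda_n}2\|x\|^2\qquad\text{over }x\in\Sx .
\end{equation}
The plan is to show that we pay for an error only to the extent that it exceeds $\Delta/6$, and then to sum these excesses.

\begin{lemma}\label{turn}
Let $\delta=\Delta/6$. For every $n\ge1$ we have
\[
a\cdot(x_{n+1}-e_1)\le\frac12(\lambda_n-\delta)^++2(\ep_n(1)-\delta)^++2\sum_{j\in B}(-\ep_n(j)-\delta)^+ .
\]
\end{lemma}

\begin{proof}
Write $x,\lambda,\ep$ for $x_{n+1},\lambda_n,\ep_n$. Let $p=\sum_{j\in B}x(j)$ be the weight on suboptimal vertices. The left side is $r=\sum_{j\in B}x(j)\Delta_j\ge\Delta p$.

If $x(j)>0$ we can move from $x$ in the direction $e_1-e_j$ without leaving $\Sx$. The derivative of \eqref{objective} in that direction is therefore nonnegative, which says
\begin{equation}\label{first}
\Delta_j\le\lambda\big(x(1)-x(j)\big)+\ep(1)-\ep(j).
\end{equation}
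Multiply by $x(j)$, sum over $j\in B$, and use $x(1)-x(j)\le1-p$ to get
\begin{equation}\label{summed}
r\le p(1-p)\lambda+p\,\ep(1)+\sum_{j\in B}x(j)\big(-\ep(j)\big).
\end{equation}
Now apply $u\le\delta+(u-\delta)^+$ to each of $\lambda$, $\ep(1)$ and $-\ep(j)$. Their coefficients lie in $[0,1]$ and add up to at most $3p$, and the first is at most $1/4$. Hence
\[
r\le3\delta p+\frac14(\lambda-\delta)^++(\ep(1)-\delta)^++\sum_{j\in B}(-\ep(j)-\delta)^+ .
\]
Since $3\delta p=\Delta p/2\le r/2$, the lemma follows.
\end{proof}

Next we sum the excesses of one coordinate.

\begin{lemma}[Kac, Kingman]\label{walk}
Let $X_1,X_2,\ldots$ be i.i.d.\ real random variables with mean zero and variance $v<\infty$. For every $\delta>0$ we have
\[
\sum_{n=1}^\infty\Ex\left[\left(\frac{X_1+\cdots+X_n}{n}-\delta\right)^{\!+}\right]\le\frac v{2\delta}.
\]
\end{lemma}

\begin{proof}
Let $S_n=\sum_{i=1}^n(X_i-\delta)$ and $M_n=\max\{0,S_1,\ldots,S_n\}$, with $M_0=0$. We show that the $n$th partial sum of the series is $\Ex[M_n]$, and that $\Ex[M_n]\le v/(2\delta)$. Fix $n\ge1$ and let $M'$ be formed from $X_2,\ldots,X_n$ as $M_{n-1}$ is from $X_1,\ldots,X_{n-1}$. Then $M_n=(S_1+M')^+$.

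If $S_n>0$ then $M_n=S_1+M'$, and otherwise $M_n=M_{n-1}$. A cyclic shift of $X_1,\ldots,X_n$ preserves their joint law, fixes $S_n$, and turns $M_{n-1}$ into $M'$. Therefore
\[
\Ex[M_n-M_{n-1}]=\Ex\big[(S_1+M'-M_{n-1})\,1_{\{S_n>0\}}\big]=\Ex\big[S_1\,1_{\{S_n>0\}}\big]=\frac{\Ex[S_n^+]}n,
\]
where the last step uses the symmetry among the $n$ summands of $S_n$. The right side is the $n$th term of the series, which proves the first claim.

Next, either $M_n=0$ or $M_n+\delta=X_1+M'$. In both cases $M_n^2+2\delta M_n\le(X_1+M')^2$. Since $X_1$ has mean zero and is independent of $M'$, we get
\[
\Ex[M_n^2]+2\delta\,\Ex[M_n]\le v+\Ex[M_{n-1}^2]\le v+\Ex[M_n^2].
\]
Cancelling the finite quantity $\Ex[M_n^2]$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first turn contributes at most $\|a\|$, because $\|x_1-e_1\|^2=1-1/d$. For the other turns, sum Lemma \ref{turn} over $n$ and take expectations. Since $\lambda_n$ decreases,
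\[
\sum_{n=1}^\infty(\lambda_n-\delta)^+\le\int_0^{1/(\eta\delta)^2}\left(\frac1{\eta\sqrt t}-\delta\right)dt=\frac1{\eta^2\delta}.
\]
Apply Lemma \ref{walk} to $X_i=a_i(1)-a(1)$, and to $X_i=a(j)-a_i(j)$ for each $j\in B$. No coordinate is used twice, so the pseudo-regret is at most
\[
\|a\|+\frac1{2\eta^2\delta}+2\sum_{j=1}^d\frac{\operatorname{Var}(a_1(j))}{2\delta}=\|a\|+\frac{3/\eta^2+6\sigma^2}{\Delta}.
\]
Finally, if $\|a_1\|\le L$ then $\|a\|\le L$ and $\sigma^2=\Ex\|a_1\|^2-\|a\|^2\le L^2$.
\end{proof}

\subsection{Better Constants}

As observed in \cite[Theorem 3]{AL}, the components of the costs along $\one$ play no role. Adding multiples of $\one$ to the cost vectors changes \eqref{objective} by a constant on $\Sx$ and leaves the gaps alone. Hence Theorem \ref{main} also holds with $\|a\|$, $\sigma$ and $L$ computed from the shorter vectors $a_n-\frac1d(\one\cdot a_n)\one$.

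\section{A Counterexample}\label{counter}

\noindent Lemma \ref{walk} uses the symmetry among the turns. Without that symmetry a bound on the variance is not enough.

\begin{example}
There are independent $a_1,a_2,\ldots\in\RR^2$, all with mean $a=(0,1)$ and $\Ex\|a_n-a\|^2=1$, for which Algorithm 1 has infinite pseudo-regret for every $\eta>0$.
\end{example}

\begin{proof}
Take $a_n=(0,1+Z_n)$, where the $Z_n$ are independent and $Z_n$ takes each of the values $\pm4n$ with probability $1/(32n^2)$ and is zero otherwise. Let $E_n$ be the event that $Z_n=-4n$ and all other $Z_i$ vanish. These events are disjoint, and $P(E_n)\ge1/(64n^2)$ because $\sum_i1/(16i^2)<1/2$. On $E_n$, for $n\le k\le4n$, the second coordinate of $a_1+\cdots+a_k$ is at most the first, and so $x_{k+1}(2)\ge1/2$. The pseudo-regret is thus at least $\sum_n\frac{3n}2\cdot\frac1{64n^2}=\infty$.
\end{proof}

\section*{Appendix A: Independent Costs}

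\noindent For bounded costs we can drop the assumption of identical distributions. We keep the deterministic inequalities \eqref{first} and \eqref{summed} and replace Lemma \ref{walk} with a fourth moment. Here we do use two phases, as in \cite{MG,AL}, but again no adversarial bound and no exponential tail bound.

\begin{theorem}\label{indep}
Let $a_1,a_2,\ldots$ be independent with common mean $a$, and let $L,R>0$ satisfy $\|a_n\|\le L$ and $\|a_n-a\|\le R$ for all $n$. Put $\rho=\min\{L,R\}$ and $K=\max\{1/\eta,2\rho\}$. Then the pseudo-regret of Algorithm 1 is at most $L+(3K^2+6\rho^2)/\Delta$. In particular \eqref{AL} holds.
\end{theorem}

\begin{proof}
Let $\xi_i=a_i-a$. We have $\Ex\|\xi_i\|^2\le L^2-\|a\|^2$ and $\|\xi_i\|^2\le2(L^2+\|a\|^2)$, and also $\|\xi_i\|\le R$. Hence $\Ex\|\xi_i\|^2\le\rho^2$ and $\Ex\|\xi_i\|^4\le2\rho^4$. In the expansion of $\|\xi_1+\cdots+\xi_n\|^4$, a term $(\xi_i\cdot\xi_j)(\xi_k\cdot\xi_l)$ has mean zero if some index occurs exactly once. There remain $n$ terms of mean at most $2\rho^4$ and $3n(n-1)$ terms of mean at most $\rho^4$. Together with additivity of variance this gives
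\[
\Ex\|\ep_n\|^2\le\rho^2/n,\qquad \Ex\|\ep_n\|^4\le3\rho^4/n^2 .
\]

Fix $n$ and use the notation from the proof of Lemma \ref{turn}. Multiplying \eqref{first} by $x(j)$ and summing over all $j$ gives
\[
r\le\lambda\big(x(1)-\|x\|^2\big)+\ep(1)-\ep\cdot x\le\lambda/4+\ep(1)+\|\ep\|.
\]
Since $\ep(1)$ has mean zero, $\Ex[r]\le3K/(4\sqrt n)$.

Now let $n>m=4K^2/\Delta^2$, so that $\lambda\le\Delta/2$. For $w=\sqrt2\|\ep\|$, inequality \eqref{summed} gives $\Delta p\le r\le p\big((1-p)\lambda+w\big)$. If $p>0$ this forces $w\ge\Delta/2\ge\lambda$, and so $r\le p(2-p)w\le w\le8w^4/\Delta^3$. If $p=0$ then $r=0$. Hence $\Ex[r]\le96\rho^4/(\Delta^3n^2)$.

Define $f(t)=3K/(4\sqrt t)$ for $0<t\le m$ and $f(t)=96\rho^4/(\Delta^3t^2)$ for $t>m$. At $t=m$ these expressions equal $3\Delta/8$ and $6\Delta(\rho/K)^4\le3\Delta/8$, so $f$ is decreasing. The turns after the first therefore contribute at most
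\[
\sum_{n=1}^\infty f(n)\le\int_0^\infty f(t)\,dt=\frac{3K^2}\Delta+\frac{24\rho^4}{K^2\Delta}\le\frac{3K^2+6\rho^2}\Delta,
\]
and the first contributes at most $L$.

To deduce \eqref{AL}, put $u=1/(2\eta^2R^2)$. Then
\[
3/\eta^2+72R^2e^{-u}=6R^2(u+12e^{-u})\ge6R^2(u+e^{1-u})\ge12R^2 .
\]
So the left side is at least $\max\{3/\eta^2,12\rho^2\}=3K^2$, while $6\rho^2\le6L^2$.
\end{proof}

\end{document}
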